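# The Douglas-Rachford algorithm for a sphere and a quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the Douglas-Rachford algorithm finds a global minimizer of an arbitrary quadratic on the intersection of a Euclidean sphere with a secant affine subspace. The step size $\gamma$ is restricted only by the *smallest* eigenvalue $\lambda_1$ of the Hessian: $-\frac14<\gamma\lambda_1\le\frac1{40}$ suffices, and these constants cannot be relaxed beyond $-\frac12$ and $\frac13$. The initial point must lie in an explicit open half-space (or, in a degenerate case, off a subspace), with norm at most four radii if $\lambda_1<0$. The method also gives a short proof of Benoist's theorem on the sphere and the line.

## 1 Introduction

Borwein and Sims [7] proposed the intersection of a sphere and a line as a test problem for the non-convex Douglas-Rachford algorithm. For a secant line they proved local convergence, and conjectured convergence from every point off the hyperplane of symmetry. After partial progress in [1], Benoist [4] proved the conjecture by means of a Lyapunov function, and Dao and Tam [9] adapted his construction to certain graphs. Such results are delicate: for an ellipse and an oblique line, experiments reveal attracting cycles [6].

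A separate theory treats minimization [12, 15, 16]. If one of the two functions has an $\ell$-Lipschitz gradient and the step size is at most of order $1/\ell$, then the algorithm produces stationary points. Themelis and Patrinos [15] showed that their bound, which requires $\gamma<1/\ell$, is tight for that class. This theory does not promise global minimizers. Nor does it reach the sphere and the line, for which in effect $\ell=\infty$.

We treat a problem that joins these two settings: minimizing a quadratic, convex or not, over a sphere and subject to linear equations. It includes the symmetric eigenvalue problem, least squares with prescribed norm, and the non-convex trust-region subproblem. Our main result, Theorem 1, gives convergence to a *global* minimizer from an explicit large set of initial points, under a step condition that does not involve the largest eigenvalue of the Hessian. Benoist's theorem is the case of the zero quadratic on a line. For comparison, the global guarantees for projected gradient descent in [3, 8] use steps of order $1/\ell$.

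Section 2 shows the mechanism in a feasibility problem with several magnitude constraints. Sections 3 and 4 prove the main theorem. Section 5 gives a dimension-free linear rate in the non-degenerate case without linear equations, and Section 6 shows that the step condition is right up to absolute constants.

### 1.1 Preliminaries

Let $X$ be an $N$-dimensional Euclidean space with unit sphere $S$. We write $P_S(x)=x/\|x\|$, and allow $P_S(0)$ to be any unit vector. Let $L=h+U$, where $U$ is a subspace of dimension $d\ge1$, $h\perp U$ and $\|h\|<1$. Given a symmetric operator $Q$ on $U$ with eigenvalues $\lambda_1\le\dots\le\lambda_d$, and $c\in U$, put
$$g(h+u):=\tfrac12\langle Qu,u\rangle-\langle c,u\rangle\quad(u\in U),\qquad g:=+\infty\ \text{ off }L .$$
We wish to minimize $g$ over $S$. For $\gamma>0$ with $\gamma\lambda_1>-1$, let $\operatorname{prox}_{\gamma g}(v)$ be the minimizer of $\gamma g+\frac12\|\cdot-v\|^2$. The *Douglas-Rachford scheme* [13] is
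$$w_n:=P_S(x_n),\qquad x_{n+1}:=x_n-w_n+\operatorname{prox}_{\gamma g}(2w_n-x_n).\tag{1.1}$$
We call the $w_n$ the *shadows*. After a change of variables, (1.1) is the alternating direction method of multipliers with penalty $1/\gamma$, which Lai and Osher [11] applied to spherical constraints.

Take an orthonormal basis of $X$ whose first $d$ members are eigenvectors for $\lambda_1,\dots,\lambda_d$. Then $\operatorname{prox}_{\gamma g}(v)(i)=k_iv(i)+b_i$, where
$$k_i=\frac1{1+\gamma\lambda_i},\quad b_i=\gamma k_ic(i)\quad(i\le d),\qquad k_i=0,\quad b_i=h(i)\quad(i>d).$$
We orient the basis so that every $b_i\ge0$. With $\rho_n:=\|x_n\|$ and $t_n:=\rho_n-1$, the scheme reads
$$x_{n+1}(i)=\alpha(k_i,t_n)\,w_n(i)+b_i,\qquad \alpha(k,t):=t+k(1-t).\tag{1.2}$$

We recall the classical optimality conditions [14]. There is a unique *multiplier* $\lambda^*\ge-\lambda_1$ for which some $\omega\in S\cap L$ satisfies $(Q+\lambda^*I)(\omega-h)=c$. Indeed, the function
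$$\lambda\mapsto\|h\|^2+\sum_{i\le d}\frac{c(i)^2}{(\lambda_i+\lambda)^2}\qquad(\lambda>-\lambda_1)$$
either takes the value $1$ exactly once, or stays below $1$. In the latter, *hard*, case we have $\lambda^*=-\lambda_1$, and $c(i)=0$ whenever $\lambda_i=\lambda_1$. We then put the missing mass into $\omega(1)$. In both cases $\omega$ minimizes the convex function $g+\frac{\lambda^*}2\|\cdot\|^2$, and so minimizes $g$ on $S$. Writing $\tau:=\gamma\lambda^*$ and $\beta(k,\tau):=1-k+k\tau$, we have chosen $\omega$ so that
$$b_i=\beta(k_i,\tau)\,\omega(i),\qquad \omega(i)\ge0,\qquad \omega(i)=0\ \text{ if }b_i=0\text{ and }i\ne1.\tag{1.3}$$

Let $E$ be the eigenspace of $\lambda_1$. We call $x_0$ *admissible* if
$$\langle x_0,P_Ec\rangle>0\ \text{ when }P_Ec\neq0,\qquad\qquad P_Ex_0\ne0\ \text{ when }P_Ec=0 .$$

**Theorem 1.** *Suppose that*
$$\gamma\lambda_1>-\tfrac14\qquad\text{and}\qquad\gamma\lambda^*\ge-\tfrac1{40}.\tag{1.4}$$
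*Let $x_0$ be admissible, with $\|x_0\|\le4$ if $\lambda_1<0$. Then $w_n$ converges to a global minimizer $\omega$ of $g$ on $S$, and $x_n\to(1+\gamma\lambda^*)\omega$.*

*If, in addition to* (1.4)*, $\gamma\lambda^*\ge\frac32$ or $\gamma\lambda_1\ge1$, the same conclusion holds for every $x_0\in X$.*

Since $\lambda^*\ge-\lambda_1$, condition (1.4) holds whenever $-\frac14<\gamma\lambda_1\le\frac1{40}$. It holds for *every* $\gamma>0$ if $g$ is convex and $\lambda^*\ge0$, and in particular if $\lambda_1=0$. When $\lambda_1\le0$, the limit also minimizes $g$ over the unit ball.

**Remark 1** (the initial point)**.** One need not know $E$, since for almost every $x$ at least one of $\pm x$ is admissible. Some restriction is necessary. If $X=L=\mathbf R$ and $g(x)=-cx$ with $0<\gamma c<1$, then every $x_0<0$ has all its shadows equal to $-1$. ◊

**Remark 2** (the order of the operators)**.** Let $R_S=2P_S-I$ and $R_g=2\operatorname{prox}_{\gamma g}-I$, so that (1.1) iterates $\frac12(I+R_gR_S)$. Being affine, $R_g$ maps orbits of $\frac12(I+R_SR_g)$ to orbits of (1.1); compare [2]. So Theorem 1 also describes the shadows for the opposite order, which is the one used in [12, 15]. ◊

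## 2 Convergence for magnitude constraints

We will use two tools. The first is the identity
$$\tfrac12\|(1+t)v-(1+\tau)y\|^2-\tfrac12\|tv-\tau y\|^2=\tfrac{t-\tau}2\big(\|v\|^2-\|y\|^2\big)+\tfrac{1+t+\tau}2\|v-y\|^2,\tag{2.1}$$
valid for all vectors $v,y$ and reals $t,\tau$. The second is the convex function
$$\phi_r(s):=\tfrac14(s^2-r^2)-\tfrac12r^2\log(s/r)\qquad(r,s>0).$$
We put $\phi_r(s)=+\infty$ if $s\le0<r$, and $\phi_0(s)=s^2/4$ for all real $s$. In every case $\phi_r(r)=0$ and $\phi_r(s)\ge\frac14(s-r)^2$. A logarithm already occurs in [4], and $\phi_r$ is the potential $\int f/f'$ of [9] for the parabola $f(s)=s^2-r^2$. Passing to squared magnitudes is the hidden convexity of [5].

In this section only, let $X=X_1\oplus\dots\oplus X_m$ be an orthogonal sum, and let $x(j)$ denote the component of $x$ in $X_j$. Put
$$M(x):=\big(\|x(1)\|^2,\dots,\|x(m)\|^2\big),\qquad A:=\{x:M(x)\in C\},$$
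where $C\subseteq\mathbf R^m$ is closed and convex and contains a vector with positive entries. Let $L=h+(U_1\oplus\dots\oplus U_m)$, where $U_j\subseteq X_j$ and $h(j)\perp U_j$, and let $J:=\{j:U_j\ne\{0\}\}$.

**Theorem 2.** *Suppose there is $\omega\in A\cap L$ such that $\omega(j)\ne h(j)$ for all $j\in J$, and no non-zero normal to $C$ at $M(\omega)$ vanishes on $J$. If $P_{U_j}x_0\neq0$ for all $j\in J$, then every sequence with*
$$x_{n+1}=x_n-w_n+P_L(2w_n-x_n),\qquad w_n\in P_A(x_n),$$
*converges to a point of $A\cap L$.*

*Proof.* Let $w\in P_A(x)$ and $p=M(w)$. If $x(j)\ne0$, then $w(j)$ is a non-negative multiple of $x(j)$. Also, $p$ minimizes the convex function $\sum_j(p_j-2\|x(j)\|\sqrt{p_j})$ over $C\cap\mathbf R^m_+$. As $C$ contains a positive vector, $p_j>0$ whenever $x(j)\ne0$, and the optimality conditions supply a normal $t$ to $C$ at $p$ with
$$x(j)=(1+t_j)w(j),\qquad t_j\ge-1 .$$

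Use one prime for components in $U_j$, and two for components orthogonal to $U_j$. The next iterate is given by
$$x_+'(j)=w'(j),\qquad x_+''(j)=h(j)+t_jw''(j).$$
In particular, for $j\in J$ the vector $x_n'(j)$ remains a positive multiple of $x'_0(j)$. Put $r_j:=\|\omega'(j)\|$ and
$$W(x):=\sum_{j\in J}\phi_{r_j}\big(\|x'(j)\|\big)+\tfrac12\sum_j\|x''(j)-h(j)\|^2 .$$
Direct substitution, and (2.1) with $\tau=0$, give
$$\begin{aligned}W(x)-W(x_+)={}&\tfrac12\langle t,p-M(\omega)\rangle+\tfrac12\sum_j(1+t_j)\|w''(j)-h(j)\|^2\\&+\sum_{j\in J}\Big(\tfrac14t_j^2\|w'(j)\|^2+\tfrac12r_j^2\big(t_j-\log(1+t_j)\big)\Big).\end{aligned}\tag{2.2}$$
Every term on the right is non-negative. Hence the orbit is bounded, and along it $t_j\to0$ for $j\in J$ and $\langle t,p-M(\omega)\rangle\to0$.

For $q\in C$ we have $\langle t,q-M(\omega)\rangle\le\langle t,p-M(\omega)\rangle$. If $\|t\|$ stayed away from zero along a subsequence, a cluster point of $t/\|t\|$ would therefore be a non-zero normal at $M(\omega)$ vanishing on $J$. So $t\to0$, and any cluster point $\bar x$ of $(x_n)$ lies in $A\cap L$.

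Since $W(x_n)$ is bounded, $\bar x'(j)\neq0$ for $j\in J$. We may thus rebuild $W$ with $\bar x$ in place of $\omega$. By (2.2) the new $W(x_n)$ decreases, and its limit is $0$. Hence $x_n\to\bar x$. □

For $m=1$ and $C=\{1\}$ the first term in (2.2) vanishes, and we have a short proof of Benoist's theorem. Theorem 2 also covers any ellipsoid with a secant affine subspace whose direction is spanned by principal axes.

**Remark 3** (oblique subspaces)**.** The splitting of $L$ cannot be dropped. Let $A=\{\pm1\}^2$, and let $L$ pass through $(1,1)$ and $(-1,0)$. The scheme exchanges $(-\frac85,\frac15)$ and $(-\frac25,-\frac15)$. Near these points it is affine, and its linear part is the projection onto the normal of $L$. So all nearby orbits cycle too. ◊

## 3 Three inequalities in one variable

We return to (1.2). Its coordinates interact only through $t_n$, and $\sum_i\big(w_n(i)^2-\omega(i)^2\big)=0$. We therefore seek an energy for each coordinate that falls by at least $\frac12\theta(t_n)\big(w_n(i)^2-\omega(i)^2\big)$, with the same function $\theta$ for all $i$. In the language of Willems [17], these are storage functions whose supply rates cancel. We construct them for two extreme values of $k$, and then interpolate.

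Throughout this section $\tau\ge-\frac1{40}$ and $\omega\ge0$ are fixed numbers, while $t\ge-1$ and $w\in\mathbf R$ vary. Put
$$\rho:=1+t,\qquad x:=\rho w,\qquad x^*:=(1+\tau)\omega,\qquad\varepsilon:=w-\omega,$$
$$F_k:=\alpha(k,t)w+\beta(k,\tau)\omega,\qquad\sigma:=\tfrac12\theta(t)(w^2-\omega^2),$$
where
$$\theta(t):=\begin{cases}t-\tau,&\tau\ge0,\\ t-\tau\cos\big(\nu(t-\tau)\big),&\tau<0,\end{cases}\qquad\quad\nu:=\frac{3\pi}{2(1+\tau)} .$$
The cosine is needed because, for $\tau<0$, the last term of (2.1) has the wrong sign near the centre of the sphere. When $\tau<0$ we write $a:=-\tau$. Then $\nu<4.84$, and so
$$a(\nu^2+3\nu)<\tfrac{19}{20},\qquad a\nu<\tfrac18.\tag{3.1}$$

**Proposition 1.** *There is a convex function $\Phi$ on $\mathbf R$ with $\frac14(x-x^*)^2\le\Phi(x)\le(x-x^*)^2$ such that*
$$\Phi(F_0)+\sigma\le\Phi(x)-\tfrac1{40}\rho\varepsilon^2\qquad\text{for all }t\ge-1,\ w\in\mathbf R .$$

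*Proof.* Note that $F_0=tw+\omega=x-\varepsilon$. If $\tau\ge0$, take $\Phi(x)=\frac12(x-x^*)^2$ and apply (2.1).

Let $\tau<0$, and put $R(y):=-\frac a\nu(1-\cos\nu y)$. Then
$$R\le R(0)=0,\qquad R'(0)=0,\qquad|R'|\le a,\qquad|R''|\le a\nu,\qquad|R'''|\le a\nu^2,$$
and the choice of $\nu$ gives $\theta(t)=t+R'(\rho)$.

If $\omega=0$, take $\Phi(x)=x^2/2$. Then $\Phi(x)-\Phi(F_0)-\sigma=\frac12(\rho-R'(\rho))w^2\ge\frac12(1-a\nu)\rho w^2$, which suffices.

Otherwise we may scale so that $\omega=1$. Take
$$\Phi(x):=\int_{1+\tau}^x\big(y-1+R'(y)\big)\,dy .$$
Since $\Phi'(x^*)=\theta(\tau)=0$ and $|\Phi''-1|<\frac18$, this function is convex and obeys the stated bounds. Using (2.1) with $0$ in place of $\tau$, we find
$$\Phi(x)-\Phi(F_0)-\sigma=\tfrac12\rho\varepsilon^2-B,\qquad B:=R(\rho w-\varepsilon)-R(\rho w)+\tfrac12R'(\rho)(w^2-1).$$
It remains to show that $B\le\frac{19}{40}\rho\varepsilon^2$. Observe that $\rho w=\rho+\rho\varepsilon$ and $w^2-1=2\varepsilon+\varepsilon^2$. For $\rho\ge1$,
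$$B=-\varepsilon\int_{\rho-1}^{\rho}\big(R'(\rho+s\varepsilon)-R'(\rho)\big)\,ds+\tfrac12R'(\rho)\varepsilon^2\le\big(a\nu\rho+\tfrac a2\big)\varepsilon^2\le\tfrac{19}{40}\rho\varepsilon^2 .$$
For $0\le\rho\le1$, fix $w$ and put $\bar R:=\int_{\rho-1}^\rho R''(\rho+s\varepsilon)\,ds$. Then $|\bar R|\le a\nu$ and $|R''(\rho)-\bar R|\le\frac12a\nu^2|\varepsilon|$. Hence
$$\frac{\partial B}{\partial\rho}=\varepsilon\big(R''(\rho)-\bar R\big)+\varepsilon^2\big(\tfrac12R''(\rho)-\bar R\big)\le\tfrac12a(\nu^2+3\nu)\varepsilon^2\le\tfrac{19}{40}\varepsilon^2 .$$
At $\rho=0$ we have $B=R(-\varepsilon)\le0$, and integration finishes the proof. □

For the other extreme, put
$$e:=\min\{\tau,\tfrac14\},\qquad\delta:=\tau-e\ge0,\qquad K:=\frac1{1-e},\qquad\xi:=\frac{x-\delta\omega}{1+e},$$
and define
$$\Psi(x):=\begin{cases}(1-e^2)\,\phi_\omega(\xi),&\tau<\frac32,\\[2pt] \frac12(1-e^2)(\xi-\omega)^2,&\tau\ge\frac32.\end{cases}$$
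This function is convex, $\Psi(x^*)=0$, and $\Psi(x)\ge\frac18(x-x^*)^2$. If $\tau<\frac32$ and $\omega>0$, it is finite exactly for $x>\delta\omega$. Otherwise it is finite everywhere.

**Proposition 2.** *Suppose that $\Psi(x)<\infty$, and that $t\le3$ or $\tau\ge\frac32$. Then*
$$\Psi(F_K)+\sigma\le\Psi(x)-\tfrac1{40}(F_K-x)^2 .$$

*Proof.* We have $F_K=\big((1-et)w+\delta\omega\big)/(1-e)$. Put
$$\xi_+:=\frac{F_K-\delta\omega}{1+e}=\frac{(1-et)w+e\delta\omega}{1-e^2},\qquad D:=\xi-\xi_+=\frac{x-F_K}{1+e}.\tag{3.2}$$
Direct calculation gives
$$w=\xi_++eD,\qquad(1-e^2)D=(t-\tau)w+\delta\varepsilon,\qquad\tfrac12(\xi^2-\xi_+^2)=Dw+(\tfrac12-e)D^2 .\tag{3.3}$$
Set $\Delta:=\frac12(1-e^2)(\frac12-e)D^2$. Since $e\le\frac14$, we have $\Delta\ge\frac3{40}(F_K-x)^2$.

*Case $\tau\ge\frac32$.* Here $e=\frac14$, and by (3.3),
$$\Psi(x)-\Psi(F_K)=(1-e^2)D\varepsilon+2\Delta=\sigma+\Big(\frac{t+\tau}2-\frac14\Big)\varepsilon^2+2\Delta\ge\sigma+\Delta .$$

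*Case $\tau<\frac32$, $\omega=0$.* Here $\Psi(x)-\Psi(F_K)=\frac12(t-\tau+\delta)w^2+\Delta$. This is at least $\sigma+\Delta$, because $\theta(t)\le t-\tau$.

In the remaining cases $\omega$, $\xi$, $\rho$ and $w$ are positive. So is $\xi_+$, since $1-et>0$ and $e\delta\ge0$. With $r:=\xi/\xi_+$,
$$\Psi(x)-\Psi(F_K)=\tfrac12(1-e^2)\big(Dw-\omega^2\log r\big)+\Delta.\tag{3.4}$$

*Case $0\le\tau<\frac32$, $\omega>0$.* As $t\le3$ and $0\le e\le\frac14$,
$$r\le\frac{(1-e)(1+t)}{1-et}\le12 .$$
The function $G(r)=4(r-1)/(r+3)-\log r$ has derivative $(r-1)(9-r)/\big(r(r+3)^2\big)$, with $G(1)=0$ and $G(12)>0$. So $G\ge0$ on $(0,12]$, and
$$\log r\le\frac{r-1}{1+\frac14(r-1)}\le\frac{r-1}{1+e(r-1)}=\frac Dw .$$
By (3.3), the first term on the right of (3.4) is therefore at least
$$\frac{(1-e^2)D}{2w}(w^2-\omega^2)=\sigma+\frac{\delta\varepsilon^2(w+\omega)}{2w}\ge\sigma .$$

*Case $\tau<0$, $\omega>0$.* Now $e=-a$ and $\delta=0$. The first term on the right of (3.4) equals $\frac12\big((t-\tau)w^2-H(t)\omega^2\big)$, where
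$$H(t):=(1-a^2)\log\frac{(1+a)(1+t)}{1+at}.$$
As $\theta(t)\le t-\tau$, it suffices to prove that $H\le\theta$. Both functions vanish at $\tau$. With $u:=t-\tau$,
$$H'(t)=\frac{1-a}{1-a+u}\cdot\frac{1-a^2}{1-a^2+au}.$$
This is at most $1/(1+u)$ for $u\ge0$, and at least $1/(1+u)$ for $u\le0$. On the other hand, (3.1) gives
$$|\theta'(t)-1|\le a\nu\min\{1,\nu|u|\}\le a\nu(\nu+1)\frac{|u|}{1+|u|}\le\Big|\frac1{1+u}-1\Big| .$$
Thus $u\,(\theta'-H')\ge0$, and so $H\le\theta$. □

For $0\le k\le K$ define
$$(V,s):=\begin{cases}(\Phi,\ 1-2k),&k\le\frac12,\\[2pt] \big(\Psi,\ \frac{2k-1}{2K-1}\big),&k>\frac12,\end{cases}\qquad\quad\kappa:=\frac{1+3s}4\in\big[\tfrac14,1\big].$$

**Proposition 3.** *Let $0\le k\le K$, and if $k>\frac12$ assume the hypotheses of Proposition 2. Then*
$$V(F_k)+\kappa\sigma\le\Big(1-\frac{1-s}4\Big)V(x).$$

*Proof.* The number $F_k$ is affine in $k$, and $F_{1/2}=\frac12(x+x^*)$. Hence
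$$F_k=sF+(1-s)\frac{x+x^*}2,\tag{3.5}$$
where $F=F_0$ if $k\le\frac12$ and $F=F_K$ otherwise. The preceding propositions give $0\le V(F)\le V(x)-\sigma$. By convexity,
$$V(F_k)\le s\big(V(x)-\sigma\big)+\tfrac{1-s}2V(x).$$
Now add the non-negative number $\frac{1-s}4\big(V(x)-\sigma\big)$ to the right side. □

We also record a consequence of (3.2) and (3.5). If $\frac12<k\le K$, $w>0$ and $t\le3$, then $F_K>\delta\omega$, and so
$$F_k-\delta\omega>\frac{1-s}2\big(x-\delta\omega+(1+e)\omega\big).\tag{3.6}$$

## 4 Global convergence for a sphere and a quadratic

Assume (1.4). Let $\omega$ again be the vector in (1.3), and put $x^*:=(1+\tau)\omega$. Since $-\gamma\lambda_1\le e$, all the $k_i$ lie in $[0,K]$. Moreover, $k_i=K$ exactly when we are in the hard case and $\lambda_i=\lambda_1$. Apply Section 3 with $k_i$ and $\omega(i)$ to obtain $V_i$, $s_i$ and $\kappa_i$, and set
$$W(x):=\sum_{i=1}^N\frac{V_i(x(i))}{\kappa_i}\ \ge\ \tfrac18\|x-x^*\|^2 .$$
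The terms $\sigma$ sum to $\frac12\theta(t_n)(\|w_n\|^2-\|\omega\|^2)=0$, so Propositions 1–3 yield the following.

**Corollary 1.** *Suppose that $W(x_n)<\infty$, and that $t_n\le3$, or $\tau\ge\frac32$, or $k_1\le\frac12$. Then*
$$\begin{aligned}W(x_n)-W(x_{n+1})\ge{}&\sum_i\frac{1-s_i}{4\kappa_i}V_i(x_n(i))+\frac{\rho_n}{40}\sum_{i>d}\big(w_n(i)-\omega(i)\big)^2\\&+\frac1{40}\sum_{k_i=K}\big(x_{n+1}(i)-x_n(i)\big)^2 .\end{aligned}$$

If $\tau\ge\frac32$ or $\gamma\lambda_1\ge1$, these hypotheses hold everywhere. In the other cases we must show that the orbit reaches a region where they hold.

**Proposition 4.** *If $\tau<\frac32$, there is $\eta_0>0$ such that $\rho_{n+1}^2\le\max\{4,\rho_n\}^2-\eta_0$ for all $n$. So every orbit enters the ball of radius $4$, and never leaves it.*

*Proof.* Write $t=t_n$, $T:=\max\{t,3\}$ and $\psi(k):=\alpha(k,t)^2/T+\beta(k,\tau)^2$. By the Cauchy-Schwarz inequality,
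$$x_{n+1}(i)^2\le\psi(k_i)\big(Tw_n(i)^2+\omega(i)^2\big).$$
The function $\psi$ is convex and $\psi(0)\le T+1$. As $|4-t|\le\frac53T$ and $|4\tau-1|\le5$,
$$\psi(\tfrac43)=\frac{(4-t)^2}{9T}+\frac{(4\tau-1)^2}9\le\frac{25T}{81}+\frac{25}9\le T+1-\frac8{27}.$$
Hence $\psi(k)\le T+1-\frac29k$ on $[0,\frac43]$. Summing over $i$ gives the claim with $\eta_0=\frac29\sum_ik_i\omega(i)^2$, which is positive because $\|h\|<1$. □

When $x_0$ is admissible, we choose the first basis vector along $P_Ec$, or along $P_Ex_0$ if $P_Ec=0$. Then $x_0(1)>0$.

**Proposition 5.** *Let $\tau<\frac32$ and $\gamma\lambda_1<1$. Let $x_0$ be admissible, with $\|x_0\|\le4$ if $\lambda_1<0$. Then $x_n(1)>0$ for all $n$. For all large $n$ we have $t_n\le3$ and $W(x_n)<\infty$.*

*Proof.* If $k_i>\frac12$, then $-\frac14<\gamma\lambda_i<1$. So $\alpha(k_i,t)=k_i(1+\gamma\lambda_it)$ is positive for $-1\le t\le3$, and for all $t\ge-1$ if $\lambda_i\ge0$. Together with Proposition 4, this shows that $x_n(1)>0$ for all $n$. Discarding finitely many terms, we may assume that $t_n\le3$ throughout.

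Consider the indices $i$ with $k_i>\frac12$ and $b_i>0$. Once such a coordinate is non-negative, it is positive ever after. Let $Z$ be the set of these indices for which $x_n(i)<0$ for all $n$. Note that $1\notin Z$.

To show that $Z$ is empty, we compare our orbit with a different problem. Replace $c(i)$, and hence $b_i$, by zero for $i\in Z$. Let $\hat b,\hat\tau,\hat\omega$ belong to the modified problem, as in (1.3). Then $\hat\omega$ vanishes on $Z$. With $F_{k_i}$ formed from $\hat\tau$, $\hat\omega(i)$, $t_n$ and $w_n(i)$, the original orbit satisfies
$$x_{n+1}(i)=F_{k_i}\quad(i\notin Z),\qquad|x_{n+1}(i)|=|F_{k_i}|-b_i\quad(i\in Z).\tag{4.1}$$

*Step 1: $\hat\tau\ge-\frac1{40}$.* Suppose not. Then $Z$ is non-empty by (1.4), and $\gamma\lambda_1\ge-\hat\tau>0$. So all the $k_i$ lie in $[0,1]$, and $|\alpha(k_i,t)|\le\max\{1,t\}$. Also $0\le\beta(k_i,\hat\tau)\le1$, with $\beta(k_i,\hat\tau)<1$ for $i\le d$, so that $\|\hat b\|<1$. By (4.1),
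$$t_{n+1}\le\max\{1,t_n\}-(1-\|\hat b\|).$$
Thus $t_n\le1$ eventually. From then on, $x_{n+1}(1)\le2$ and $0<\alpha(k_i,t_n)\le\alpha(k_1,t_n)$ for $i\in Z$. Therefore
$$\frac{|x_{n+1}(i)|}{x_{n+1}(1)}\le\frac{|x_n(i)|}{x_n(1)}-\frac{b_i}2\qquad(i\in Z).$$
This cannot continue indefinitely.

We may now apply Section 3 to the modified problem. Let $\hat W$ be its Lyapunov function. In the next two steps, $e$, $\delta$, $s_i$ and $V_i$ refer to that problem.

*Step 2: $\hat W(x_n)<\infty$ for large $n$.* Only coordinates with $k_i>\frac12$ and $\hat\omega(i)>0$ matter. For these, either $i=1$, or $b_i>0$ and $i\notin Z$. So $x_n(i)>0$ eventually. By (3.6), the numbers $y_n:=x_n(i)-\delta\hat\omega(i)$ then satisfy
$$y_{n+1}>\frac{1-s_i}2\big(y_n+(1+e)\hat\omega(i)\big).$$
If $s_i=1$ or $y_n>0$, then $y_{n+1}>0$. Otherwise $y_{n+1}-y_n$ exceeds a fixed positive number. So $y_n>0$ for all large $n$, as required.

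*Step 3: $Z$ is empty.* For $i\in Z$, the function $V_i(x)$ is a multiple of $x^2$ with coefficient at least $\frac18$. So (4.1) gives $V_i(x_{n+1}(i))\le V_i(F_{k_i})-b_i^2/8$. Summing Proposition 3 as before, we obtain for all large $n$
$$0\le\hat W(x_{n+1})\le\hat W(x_n)-\tfrac18\sum_{i\in Z}b_i^2 .$$
Hence $Z$ is empty. Then $\hat W=W$, and Step 2 completes the proof. □

*Proof of Theorem 1.* In every case Corollary 1 applies for all large $n$. So $(x_n)$ is bounded, and each term on the right side of the corollary tends to zero. Let $(t,w)$ be a cluster point of $(t_n,w_n)$. The first sum gives
$$(1+t)w(i)=(1+\tau)\omega(i)\qquad\text{whenever }0<k_i<K.\tag{4.2}$$
Except in the hard case, this covers every $i\le d$.

In the hard case we have $\tau=-\gamma\lambda_1\in[-\frac1{40},\frac14)$, so $\delta=0$ and Proposition 5 applies. We make three further observations.

* The coordinates in $E$ other than the first vanish along the whole orbit, and in $\omega$. So (4.2) holds for them too.
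* We have $w(1)\ge0$. If $\omega(1)>0$, the logarithm in $V_1$ forces $(1+t)w(1)>0$.
* By (3.3), $x_n(1)-x_{n+1}(1)=K(t_n-\tau)w_n(1)$. The last sum in the corollary therefore gives $(t-\tau)w(1)=0$.

As $\|h\|<1$, some $i\le d$ has $\omega(i)>0$. It follows in all cases that $1+t>0$. The second sum in the corollary now gives $w(i)=\omega(i)$ for $i>d$, and hence $\|P_Uw\|=\|P_U\omega\|>0$.

Suppose that $t\ne\tau$. In the hard case this forces $w(1)=0$, and then $\omega(1)=0$. So in all cases the equation in (4.2) holds for every $i\le d$. Taking norms gives $t=\tau$, a contradiction.

Thus $t=\tau$, and (4.2) gives $w=\omega$. In the hard case the first coordinate is recovered from $\|w\|=\|\omega\|$ and $w(1)\ge0$. The bounded sequence $(t_n,w_n)$ therefore converges to $(\tau,\omega)$. □

## 5 The rate of convergence when $\lambda_1+\lambda^*>0$

**Theorem 3.** *Suppose that $L=X$, that $\mu:=\lambda_1+\lambda^*>0$, and that* (1.4) *holds. Start from $x_0=\operatorname{prox}_{\gamma g}(0)$, and put*
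$$\eta:=\frac15\min\Big\{\gamma\mu,\ \ \gamma\lambda_1+\frac14,\ \ \frac1{1+\gamma\lambda_N}\Big\}.$$
*Then, for an absolute constant $C_0$,*
$$\|w_n-\omega\|^2\le C_0\log(1/\eta)\,(1-\eta)^n\qquad(n\ge1).$$

*Proof.* Note that $\eta<\frac4{15}$, so $\log(1/\eta)>1$. If $k_i\le\frac12$, then $(1-s_i)/4=k_i/2\ge\eta$. If $k_i>\frac12$, then
$$\frac{1-s_i}4=\frac{\gamma\lambda_i+e}{2(1+\gamma\lambda_i)(1+e)}\ge\frac{\gamma\lambda_1+e}5\ge\eta .$$
So $W(x_{n+1})\le(1-\eta)W(x_n)$ whenever Corollary 1 applies. Also $\|w_n-\omega\|\le2\|x_n-x^*\|/(1+\tau)$. It is therefore enough to show that the corollary applies from $n=1$ on, with $W(x_1)=O\big((1+\tau)^2\log(1/\eta)\big)$. All implied constants are absolute.

We have $x_0(i)=\beta(k_i,\tau)\omega(i)$. If $\tau\ge\frac32$, then $W(x_1)\le W(x_0)\le2\|x_0-x^*\|^2\le2\tau^2$.

Let $\tau<\frac32$. Then $0<\beta(k_i,\tau)\le\frac53$, so Proposition 4 gives $\rho_n\le4$ for all $n$. Consider a coordinate with $k_i>\frac12$ and $\omega(i)>0$. We have $x_0(i)>0$ and $x_0(i)\ge\delta\omega(i)$, because when $\delta>0$,
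$$\beta(k_i,\tau)-\delta=\tfrac14+(1-k_i)(1-\tau)\ge0 .$$
By (3.6), the value of $\xi$ at $x_1(i)$ is at least $\eta\,\omega(i)$. Hence, for these coordinates and trivially for the others,
$$V_i(x_1(i))=O\big(x_1(i)^2+\omega(i)^2\log(1/\eta)\big).$$
Summing over $i$ completes the proof. □

**Remark 4** (the gain from long steps)**.** Suppose also that $\lambda_N>0$, and that $\gamma=(\mu\lambda_N)^{-1/2}$ satisfies $\gamma\lambda_1\ge-\frac18$ and $\gamma\lambda^*\ge-\frac1{40}$. These inequalities are automatic when $\lambda_1=0$. Then $1/\eta=O(1+\sqrt{\lambda_N/\mu})$, whereas any $\gamma<1/\lambda_N$ gives $1/\eta>5\lambda_N/\mu$. This square-root gain is known for convex problems [10], and for Krylov methods on the trust-region subproblem [8]. The costs differ: a step of (1.1) solves a system with the fixed matrix $I+\gamma Q$, while a Krylov step only multiplies by $Q$. ◊

## 6 Behaviour when the step is too large

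Neither inequality in (1.4) can be dropped. The second obstruction comes from the periodic motion on the singular manifold noted in [7].

**Theorem 4.** (i) *For each $a\in(-1,-\frac12)$ there is a planar problem with $\gamma\lambda_1=a=-\gamma\lambda^*$ for which, from almost every initial point, the shadows do not converge to a minimizer.*

(ii) *For each $a\in(\frac13,1)$ there is a planar problem with $\gamma\lambda_1=a=-\gamma\lambda^*$ for which, from a non-empty open set of admissible initial points, the shadows have no cluster point in $L$.*

*Proof.* We take $\gamma=1$ and write $T$ for the map $x_n\mapsto x_{n+1}$.

(i) Here $k_1=1/(1+a)>2$. Choose a unit vector $\omega$ with positive entries and $k_1\omega(1)^2>2$. Let $L=\mathbf R^2$, $Q=\operatorname{diag}(a,1)$ and $c=(0,(1-a)\omega(2))$. Then $\lambda^*=-a$, and the minimizers are $(\pm\omega(1),\omega(2))$.

Since $k_2=\frac12$, we always have $x_n(2)\to(1-a)\omega(2)\neq0$. So if the shadows converge to a minimizer, then $x_n$ converges to one of the fixed points $(1-a)(\pm\omega(1),\omega(2))$. At these points the derivative of $T$ is triangular, with eigenvalues $\frac12$ and $1-k_1\omega(1)^2<-1$. Their local stable sets are therefore smooth curves.

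Off the origin $T$ is real analytic, and its Jacobian is not identically zero. So preimages of null sets are null. Hence almost no orbit meets these curves or the origin.

(ii) Use coordinates $(x,y)$. Let $L$ be the line $y=1-2/m$, for an integer $m\ge3$, and let $g=\frac a2x^2$ on $L$. Then $\lambda^*=-a$, every point with $x\ne0$ is admissible, and
$$T(x,y)=\Big(f(\rho)\,x,\ \ y-\frac y\rho+1-\frac2m\Big),\qquad f(\rho):=\frac{1-a+a\rho}{(1+a)\rho}.$$
The points $(0,y_j)$, where $y_j=(2j-1)/m$ and $0\le j<m$, form a cycle. On the axis $x=0$ the map is locally a translation, so $T^m$ fixes the axis pointwise near the cycle.

The transverse multiplier of the cycle is $\prod_jf(|y_j|)$. The function $\log f$ is monotone, with a logarithmic singularity at $0$. So, as $m\to\infty$,
$$\frac1m\sum_j\log f(|y_j|)\longrightarrow\frac12\int_0^2\log f(\rho)\,d\rho=\frac{\log(1+v)}v-\log2,\qquad v:=\frac{2a}{1-a}.$$
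The limit is negative, since $a>\frac13$ means $v>1$. Fix $m$ so that the multiplier is less than $1$.

There are then $\zeta<1$ and $C_1$ such that, near $(0,y_1)$, the image $(x',y')=T^m(x,y)$ satisfies $|x'|\le\zeta|x|$ and $|y'-y|\le C_1|x|$. Orbits starting close enough to $(0,y_1)$ therefore converge to nearby cycles on the axis. Their shadows cluster only at $(0,\pm1)\notin L$. □

## 7 Some final remarks

We have not found the best constants in (1.4). Theorems 1 and 4 place the first between $-\frac12$ and $-\frac14$, and the second between $-\frac13$ and $-\frac1{40}$. The function $\theta$ was chosen for ease of estimation, and we suspect that the cycles of Section 6 mark the true limit for convex quadratics.

**Conjecture 1.** *If $g$ is convex and $\gamma\lambda^*>-\frac13$, then the shadows converge to a global minimizer from every admissible initial point.*

**Remark 5** (the role of the sphere)**.** Theorems 1 and 2 rest on the same feature: the non-convex set constrains only squared magnitudes, in coordinates that also separate the other operator. A sphere does this in every orthonormal basis, which is why it can be paired with every quadratic. In phase retrieval the affine constraint mixes the magnitudes, and Remark 3 shows that some further hypothesis is then needed. ◊
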